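# The Price of Negative Probabilities in the Constrained Minimum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained minimum (CM) distance compares two data sets through the distributions that reproduce their summary statistics. It is made tractable by allowing negative probabilities. We ask by what factor it can then underestimate the distance between the true distributions. Let the statistics be the frequencies of all itemsets of size at most $k$ over $K$ attributes, and let $R$ be the smaller of the dimension and the codimension of the constrained spaces. For $k=1$, $K-1$ and $K$ the factor is at most linear in the number of itemsets. For every other $k$ we prove that it is $\exp(R^{1+o(1)})$. If $k$ or $K-k$ is $K^{o(1)}$, we obtain the sharper value $R^{(1/2+o(1))R}$, which matches Hadamard's determinant bound. As a by-product, the largest facet coefficient of the $N$-dimensional cut polytope is $N^{(1/2+o(1))N}$.

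## 1 Introduction

This paper studies the following problem: if two data sets are close in the CM distance, must there be two close distributions, one reproducing the statistics of each?

The CM distance was introduced by Tatti (2007). The statistics of a data set determine a polytope of distributions, and one would like to compare two such polytopes. For the sake of efficiency, Tatti drops the requirement that probabilities be non-negative. The polytopes become parallel affine spaces, whose distance has a closed form. To our knowledge, the cost of this step has not been examined.

There are reasons to expect a small cost. If all itemsets are used, each affine space is a single distribution and nothing is lost. If only the means of the attributes are used, close means are realised by close distributions. For itemsets of size at most $k$, a theorem of O'Donnell and Zhao (2018) bounds the loss by $e^k$, provided that one data set has the frequencies of the uniform distribution.

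We show that in general the cost is essentially the largest that determinant bounds allow. For instance, take the means and pairwise correlations of $K$ attributes. There are two data sets at CM distance $K^{-(1/2+o(1))K^2}$ such that every distribution matching the first and every distribution matching the second have disjoint supports. The constant $1/2$ is optimal.

Section 2 defines the loss, which we call distortion, and gives upper bounds. Section 3 contains the main theorem and its consequence for the cut polytope. Earlier work is discussed in Section 4, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Distortion of the CM Distance

We first recall the CM distance and define its distortion. We then describe the distortion geometrically and bound it from above.

### 2.1 The definition

Let $\Omega=\{0,1\}^K$. A point of $\Omega$ is a *transaction*, and we identify it with the set of its items. A *data set* $D_i$ is a non-empty finite multiset of transactions, and $p_i$ is its empirical distribution. For real functions on $\Omega$ we write $\langle g,P\rangle=\sum_\omega g(\omega)P(\omega)$. Logarithms have base 2.

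For an itemset $B$, let $S_B(\omega)=\prod_{i\in B}\omega_i$ be its conjunction function and $T_B$ its parity function. Put $\chi_B=1-2T_B$. The functions $\chi_B$, including $\chi_\emptyset=1$, are orthogonal, and
$$\chi_B=\sum_{A\subseteq B}(-2)^{|A|}S_A. \tag{1}$$

Throughout, $\mathcal F$ is an antimonotonic (downward closed) family of $N$ non-empty itemsets that contains all singletons. An *$\mathcal F$-polynomial* is a linear combination of $1$ and the $S_B$ with $B\in\mathcal F$. By Eq. 1 we may use the $\chi_B$ instead.

The *constrained space* $\mathcal C(D_i)$ consists of all $u\in\mathbb R^\Omega$ with $\langle u,P\rangle=\langle p_i,P\rangle$ for every $\mathcal F$-polynomial $P$. Its non-negative members form the *constrained set of distributions* $\mathcal C_+(D_i)$. The CM distance is $\sqrt{|\Omega|}$ times the Euclidean distance between $\mathcal C(D_1)$ and $\mathcal C(D_2)$. By orthogonality,
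$$d_{CM}(D_1,D_2)=\|p_1-p_2\|_{\mathcal F},\qquad\text{where}\quad \|g\|_{\mathcal F}^2=\sum_{B\in\mathcal F}\langle g,\chi_B\rangle^2 .$$
This is twice the Euclidean distance between the parity frequencies. (Tatti states the factor as $\sqrt2$, but a parity function has variance $1/4$. The difference is immaterial here.)

We measure the *gap* between the true distributions in total variation,
$$d_+(D_1,D_2)=\min\left\{\tfrac12\|p-q\|_1 \;\middle|\; p\in\mathcal C_+(D_1),\ q\in\mathcal C_+(D_2)\right\}.$$
The *distortion* of $\mathcal F$ is
$$\kappa(\mathcal F)=\sup\frac{d_+(D_1,D_2)}{d_{CM}(D_1,D_2)},$$
taken over pairs of data sets with different frequencies.

Taking the minimum in $d_+$ is the choice most favourable to the CM distance. The reverse ratio is harmless, since $|\chi_B|=1$ gives $d_{CM}\le2\sqrt N\,d_+$.

**Example 1.** Let $K=3$ and let $\mathcal F$ consist of the itemsets of size at most two. Take $D_1=\{011,101,110\}$ and $D_2=\{100,010,001\}$. The means differ by $1/3$ and the pairwise parities agree, so $d_{CM}=2/\sqrt3$. The frequencies of $D_1$ forbid two zeros in a transaction, and those of $D_2$ forbid two ones. Hence $d_+=1$.

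### 2.2 Properties

The *frequency polytope* is the convex hull of the vectors $(S_B(\omega))_{B\in\mathcal F}$. It has dimension $N$ and one vertex for each transaction. The first theorem shows that only pairs like that of Example 1 matter.

**Theorem 1.** *We have $1/\kappa(\mathcal F)=\inf\{d_{CM}(D_1,D_2)\mid d_+(D_1,D_2)=1\}$. Moreover, $d_+(D_1,D_2)=1$ if and only if the two frequency vectors lie in disjoint faces of the frequency polytope.*

A constrained space has codimension $N+1$ and dimension $2^K-N-1$. We set
$$R=\min\left(N+1,\;2^K-N-1\right).$$

**Theorem 2.** *We have $\kappa(\mathcal F)\le\frac12NR^{R/2}$, where $0^0=1$.*

A family is *decomposable* if its maximal itemsets can be arranged in a junction tree. Such families behave well.

**Theorem 3.** *If $\mathcal F$ is decomposable and has $J$ maximal itemsets, then $\kappa(\mathcal F)\le J/2$.*

## 3 The Distortion and Itemsets of Bounded Size

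Let $\mathcal F_k$ be the family of all non-empty itemsets of size at most $k$. The $\mathcal F_k$-polynomials are the polynomials of degree at most $k$, and we abbreviate $\|g\|_{\mathcal F_k}$ to $\|g\|_{(k)}$. We state the main theorem, describe the steps of its proof, and give a polyhedral consequence.

### 3.1 The Size of the Distortion

The families $\mathcal F_1$ and $\mathcal F_K$ are decomposable, and $\mathcal F_{K-1}$ has $R=1$. In these three cases $\kappa\le N/2$. In all other cases Theorem 2 is close to the truth.

**Theorem 4.** *Let $K\to\infty$, and let $k=k(K)$ satisfy $2\le k\le K-2$.*

*(a) We have $\log\kappa(\mathcal F_k)=R^{1+o(1)}$.*

*(b) If $\min(k,K-k)=K^{o(1)}$, then $\kappa(\mathcal F_k)=R^{(1/2+o(1))R}$.*

**Example 2.** The feature set called *cov* in Tatti's experiments is $\mathcal F_2$. Here $R=(1+o(1))K^2/2$, so the distortion is $K^{(1/2+o(1))K^2}$. For $k=\lfloor K/2\rfloor$ it is $2^{2^{K-o(K)}}$. For $k=K-2$, when only $K+1$ itemsets are missing, it is still $K^{(1/2+o(1))K}$.

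One could measure the gap by $\sqrt{|\Omega|}\,\|p-q\|_2$, as in the definition of the CM distance. This changes the distortion by a factor $2^{O(K)}$. Since $R>K$, Theorem 4 is unaffected.

### 3.2 Witnesses

A set $V\subseteq\Omega$ is *$k$-facial* if it is the zero set of a non-negative polynomial of degree at most $k$. A *witness of degree $k$* is a triple $(V,P,g)$ such that

1. $P$ has degree at most $k$, and $|P|\le1$ on $V$;
2. $g$ vanishes outside $V$, sums to zero, and has $\|g\|_{(k)}>0$.

Its *value* is $|\langle g,P\rangle|/\|g\|_{(k)}$. The witness is *facial* if $V$ is $k$-facial.

**Lemma 5.** *A facial witness of degree $k$ and value $\Lambda$ implies $\kappa(\mathcal F_k)\ge\Lambda/2$.*

The next lemma is the core of the paper.

**Lemma 6.** *If $2\le k\le K^{o(1)}$, there is a facial witness of degree $k$ with value at least $N^{(1/2-o(1))N}$.*

The witness encodes a recurrence with $(1-o(1))N$ steps, and a typical step gains a factor $N^{1/2-o(1)}$. To make $V$ facial we use a small number of control attributes. The main difficulty is to keep these attributes from contributing to $\|g\|_{(k)}$.

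Large itemsets are handled by duality.

**Lemma 7.** *Suppose there is a witness of degree $j$ and value $\Lambda>1$ on $k$ attributes, facial or not. Then on $K=k+j+1$ attributes there is a facial witness of degree $k$ with value at least $2^{-K}(\Lambda-1)$.*

The remaining sizes are covered by a recurrence that only doubles.

**Lemma 8.** *Let $\ell=\lceil4\log K\rceil$ and assume $\min(k,K-k)\ge3\ell+2$. There is a facial witness of degree $k$ with value at least $2^{J-K/2}$, where $J=\binom{K-6\ell-1}{k-3\ell-1}$.*

### 3.3 Facets of the Cut Polytope

The frequency polytope of $\mathcal F_2$ is the correlation polytope. Written in parity frequencies, it is the cut polytope of the complete graph on $K+1$ vertices.

**Corollary 9.** *Let $2\le k\le K^{o(1)}$. Write the facet inequalities of the frequency polytope of $\mathcal F_k$ with coprime integer coefficients, in either conjunction or parity frequencies. The largest absolute value of a coefficient is $N^{(1/2+o(1))N}$. In particular, for the cut polytope of the complete graph on $n$ vertices it is $n^{(1/2+o(1))n^2}$.*

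Up to the $o(1)$ term, no $N$-dimensional 0/1-polytope has larger coefficients.

## 4 Related Work

Three lines of research are close to our question.

### 4.1 Closeness to $k$-wise Uniformity

Alon, Goldreich and Mansour (2003) asked how far an almost $k$-wise uniform distribution can be from a $k$-wise uniform one. O'Donnell and Zhao (2018, Theorem 1.1) proved a bound which, in our notation, implies $d_+\le e^kd_{CM}$ whenever $D_2$ has uniform frequencies. Theorem 4 shows what replaces $e^k$ when the frequencies are arbitrary.

### 4.2 Ill-Conditioned Matrices and Threshold Functions

Building on Håstad (1994), Alon and Vũ (1997) proved that the largest possible entry in the inverse of an $n\times n$ 0/1 matrix is $n^{(1/2+o(1))n}$. This yields specially constructed 0/1-polytopes with extremal facet coefficients (see Ziegler, 2000). Podolskii (2009) chained Håstad's construction to obtain threshold functions of fixed degree $k$ that need weights $K^{\Omega(K^k)}$; see also Babai et al. (2021).

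We take two ideas from these works: gaining large factors by expanding functions on a subcube in another basis, and chaining such gains. We need two further things. The points used must form a face of a prescribed polytope, and the constant in the exponent must be sharp.

### 4.3 Facial Distance and Maximum Entropy

The facial distance of Peña and Rodríguez (2019) is the least distance between a face and the convex hull of the remaining vertices. The proof of Theorem 1 adapts their idea of removing the common part of two distributions. The proof of Theorem 2 sums facet inequalities, as in Peña and Wirth (2026, Theorem 4.1). Deza et al. (2023) study how close two arbitrary disjoint lattice polytopes can be.

Straszak and Vishnoi (2019) prove that maximum entropy distributions are stable when the facet coefficients are small. Corollary 9 shows how badly this hypothesis fails for itemsets. Franks and Reichenbach (2021) obtain margins exponentially small in the dimension for one-way marginals of arrays with specially chosen supports. In our setting the sample space is the whole cube.

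## 5 Conclusions and Discussion

We set out to measure what the CM distance loses by ignoring non-negativity. For decomposable families it loses little. For itemsets of size at most $k$, with $2\le k\le K-2$, a tiny CM distance does not even guarantee that some transaction is possible under both sets of frequencies. For such pairs the maximum entropy distributions have disjoint supports, so the minimum discrimination distance, with which Tatti compares the CM distance, is infinite.

These are worst-case results. A non-zero CM distance is at least $2/(|D_1||D_2|)$, so the extremal pairs have enormous multiplicities. By Carathéodory's theorem, however, $N+1$ distinct transactions in each data set suffice.

For intermediate $k$ we have determined $\log\kappa$ only up to a factor $R^{o(1)}$. Whether the formula of Theorem 4(b) holds for all $2\le k\le K-2$ remains open.

## Appendix A

We use two elementary facts repeatedly.

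First, if an $\mathcal F$-polynomial $Q$ takes values in $[0,A]$, its standard deviation under the uniform distribution is at most $A/2$. The Cauchy–Schwarz inequality then gives
$$|\langle p_1-p_2,Q\rangle|\le\tfrac A2\,d_{CM}(D_1,D_2). \tag{2}$$

Second, facial sets can be cut out in stages. Let $V$ be the zero set of $Q_0\ge0$, and let $Q\ge0$ on $V$, both of degree at most $k$. For large $\lambda$, the polynomial $Q+\lambda Q_0$ shows that $\{\omega\in V\mid Q(\omega)=0\}$ is $k$-facial.

### A.1 Proofs of the Theorems in Section 2.2

**Proof of Theorem 1.** A transaction has positive probability under some member of $\mathcal C_+(D)$ exactly when it is a vertex of the smallest face containing the frequencies of $D$. This proves the second claim.

For the first claim, let $\delta=d_+(D_1,D_2)>0$. The gap is the optimum of a rational linear program, so it is attained by rational $p$ and $q$. Write
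$$p=\min(p,q)+\delta p',\qquad q=\min(p,q)+\delta q'.$$
Then $p'$ and $q'$ are the empirical distributions of some data sets $D_1'$ and $D_2'$, and $d_{CM}(D_1',D_2')=d_{CM}(D_1,D_2)/\delta$.

If $d_+(D_1',D_2')<1$, we could replace $p'$ and $q'$ by closer distributions with the same frequencies. This would contradict the minimality of $\delta$. Hence every positive ratio $d_+/d_{CM}$ is attained by a pair with $d_+=1$. ∎

**Proof of Theorem 2.** Each facet is the zero set of a non-negative $\mathcal F$-polynomial $Q$, and every $\mathcal F$-polynomial vanishing on the facet is a multiple of $Q$. We claim that $Q$ can be scaled to take integer values in $[0,R^{R/2}]$.

Let $v(\omega)=(1,(\chi_B(\omega))_{B\in\mathcal F})$, and let $\omega^1,\dots,\omega^N$ be affinely independent vertices of the facet. Then $Q(\omega)$ is proportional to $\det[v(\omega),v(\omega^1),\dots,v(\omega^N)]$. By Hadamard's inequality this integer has absolute value at most $(N+1)^{(N+1)/2}$.

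Alternatively, the $\mathcal F$-polynomials form the kernel of the sign matrix whose $2^K-N-1$ rows are the $\chi_B$ with $\emptyset\ne B\notin\mathcal F$. The columns in the support of $Q$ have a unique linear dependency, up to scale. By Cramer's rule, the non-zero values of $Q$ are proportional, up to sign, to minors of order at most $2^K-N-1$. Hadamard's inequality completes the proof of the claim.

Now let $d_+(D_1,D_2)=1$. The smallest face containing the frequencies of $D_1$ is an intersection of at most $N$ facets. The sum of their polynomials vanishes on $D_1$, is at least $1$ on $D_2$, and is at most $NR^{R/2}$ everywhere. Apply Eq. 2 and Theorem 1. ∎

**Proof of Theorem 3.** Let $Q(\omega)$ count the maximal itemsets $B$ such that the restriction of $\omega$ to $B$ does not occur in $D_1$. This is an $\mathcal F$-polynomial with values in $[0,J]$, and it vanishes on $D_1$.

The junction tree distribution is the product of the marginals of $p_1$ on the maximal itemsets, divided by the marginals on the separators (Lauritzen, 1996). It belongs to $\mathcal C_+(D_1)$ and is positive wherever $Q=0$. So $d_+(D_1,D_2)=1$ forces $Q\ge1$ on $D_2$. Apply Eq. 2 and Theorem 1. ∎

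### A.2 Proof of Lemma 5

By continuity we may assume that $g$ is rational. Scale it so that its positive and negative parts are the empirical distributions of data sets $D_1$ and $D_2$. Then $d_{CM}(D_1,D_2)=\|g\|_{(k)}$.

Let $p\in\mathcal C_+(D_1)$ and $q\in\mathcal C_+(D_2)$. The non-negative polynomial defining $V$ has mean zero under both, so both are supported on $V$. Therefore $|\langle g,P\rangle|=|\langle p-q,P\rangle|\le\|p-q\|_1$. ∎

### A.3 Proof of Lemma 6

The construction has integer parameters $m\ge2$ and $C\ge2k^4$, which we fix at the end. Put $n=2^m+1$.

**Step 1: two families of sign vectors.** We construct a basis $h_0,\dots,h_{n-1}$ of $\mathbb R^n$ and vectors $f_j=\sum_ic_{ji}h_i$, $0\le j<n$, all with entries $\pm1$, such that

- $f_0=h_0$, and $c_{j0}=0$ for $j\ge1$;
- all $c_{ji}\ge0$, and $c_{ji}=0$ for $i>j$;
- $1\le c_{jj}\le2^m$, and $\log\prod_jc_{jj}\ge(m/2-1)2^m$.

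Index the coordinates by $\{0,1\}^m$ together with a second copy of the zero vector. List the subsets of $\{1,\dots,m\}$ by increasing size as $\beta_1=\emptyset,\beta_2,\dots,\beta_{n-1}$. For $j\ge1$ set
$$h_j=(-1)^{|\beta_j|}(2S_{\beta_j}-1),\qquad f_j=\chi_{\beta_j}.$$
These $h_j$ form a basis of the vectors that agree on the two copies of zero. Let $h_0=f_0$ be any sign vector that differs on the two copies. For $j\ge1$, Eq. 1 gives
$$f_j=\frac{1+(-1)^{|\beta_j|}}2\,h_1+\sum_{\emptyset\ne\beta_i\subseteq\beta_j}2^{|\beta_i|-1}h_i .$$
The three properties follow, since the average of $|\beta_j|$ is $m/2$.

**Step 2: layouts.** A *square* is a pair $(a,b)\in\mathbb Z_C^2$. It has row $a$, column $b$ and *colour* $a+b$. A *layout* is a set of $k$ squares $(a_r,b_r)$ such that the $k^2$ sums $a_r+b_{r'}$ are distinct. These sums form its *palette*. The rows of a layout are distinct, and so are its columns. We always list its squares by increasing row, with rows taken in $\{0,\dots,C-1\}$.

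If the $a_r$ and $b_r$ are independent and uniform, any two of the sums coincide with probability $1/C$. Hence the number $L$ of layouts satisfies
$$L\ge(1-k^4/C)\,C^{2k}/k!. \tag{3}$$

The *rotation* $U^+$ of a layout $U$ consists of the squares $(a_r,b_{r+1})$, with subscripts modulo $k$. Rotation preserves the palette and splits the layouts into *orbits* of size $k$. View squares as edges between rows and columns. Then $U\cup U^+$ is a cycle of length $2k$, which has exactly two perfect matchings. Thus
$$U\text{ and }U^+\text{ are the only layouts contained in }U\cup U^+. \tag{4}$$
This device is in the spirit of the induced matchings of Alon, Moitra and Sudakov (2012).

We can order the orbits so that consecutive ones have disjoint palettes. Indeed, each of the $C$ translations of the columns permutes the orbits. Given two orbits, at most $k^4$ translations of the second make the palettes meet. By averaging, the palette of a fixed orbit meets the palettes of at most a fraction $k^4/C\le1/2$ of all orbits. A graph with $\nu\ge3$ vertices and minimum degree at least $\nu/2$ is Hamiltonian (Dirac, 1952), which gives the ordering.

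**Step 3: the recurrence.** An *index* is either $(0,\dots,0)$ or an element of $\{1,\dots,n-1\}^k$. We order the indices lexicographically. List all pairs of a layout and an index as $(U_t,\gamma_t)$, $t=1,\dots,M$, using three nested loops:

- the outer loop runs through the orbits in the order of Step 2;
- the middle loop runs through the indices;
- the inner loop runs through the orbit by successive rotations from a fixed starting layout.

Write $U_t=(u_{t1},\dots,u_{tk})$ and $\gamma_t=(\gamma_{t1},\dots,\gamma_{tk})$.

Besides the squares we introduce one *bin* of each colour. For a square or a bin $u$, let $\bar u$ be the bin of the same colour. Let $U_0$ consist of $k$ distinct bins whose colours do not occur in $U_1$, and let $\gamma_0=(n-1,\dots,n-1)$.

*Move $t$* is the passage from $t-1$ to $t$. It has type 1 if the orbit and the index both stay the same, and type 2 if the orbit stays the same and the index advances. It has type 3 if a new orbit is entered, which includes $t=1$. The moves have four properties.

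- **(M1)** In types 1 and 2, $U_t=U_{t-1}^+$. In type 3, $\gamma_{t-1}=(n-1,\dots,n-1)$ and $\gamma_t=(0,\dots,0)$.
- **(M2)** The $2k$ members of $U_{t-1}$ and $U_t$ have distinct colours.
- **(M3)** If moves $t$ and $t'$ have the same type, then some move of that type combines the pair $(U_{t-1},U_t)$ with the pair $(\gamma_{t'-1},\gamma_{t'})$.
- **(M4)** The pair $(\gamma_{t-1,r},\gamma_{tr})$ takes at most $2n+1$ values, namely $(j,j)$, $(j,j+1)$, $(n-1,1)$ and $(n-1,0)$.

For $1\le i,t\le M$, put $a_{ti}=\prod_rc_{\gamma_{t-1,r},\gamma_{ir}}$ if $U_i=U_{t-1}$, and $a_{ti}=0$ otherwise. By Step 1, $a_{ti}\ge0$, and $a_{ti}=0$ unless $i<t$. Define
$$w_1=1,\qquad w_t=\sum_{i<t}a_{ti}w_i\quad(t\ge2).$$
Then $w_M\ge\prod_{t=2}^Ma_{t,t-1}=\prod_{t=1}^{M-1}\prod_rc_{\gamma_{tr},\gamma_{tr}}$. Every layout occurs once with every index, and the missing factor for $t=M$ is at most $2^{km}$. Therefore
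$$\log w_M\ge L\,2^{mk}\,k\,(m/2-1)-km. \tag{5}$$

**Step 4: the transactions.** Give each square and each bin $u$ a *block* of $n$ attributes $y_u=(y_{ux})_x$. To *write* a sign vector $v$ in $u$ means to set $y_u=(\mathbf 1+v)/2$. A *register* is a group of attributes, one for each of its possible states, of which exactly one is on.

Take a move $t$, of type $\tau$, and vectors $s,\rho,\mu\in\{\pm1\}^k$ with $\prod_r\rho_r=-1$. We define a transaction $\omega(t,s,\rho,\mu)$. For each $r$:

- if $\mu_r=1$, write $s_rh_{\gamma_{tr}}$ in $u_{tr}$ and $s_r\rho_rf_{\gamma_{t-1,r}}$ in $u_{t-1,r}$;
- if $\mu_r=-1$, write the same two vectors in $\bar u_{tr}$ and $\bar u_{t-1,r}$ instead.

By (M2) this uses $2k$ blocks of distinct colours, which we call *active*. For each $r$ there are also three registers, set to the states
$$\begin{aligned}
X_r&=(\tau,\ u_{tr},\ u_{t-1,r},\ \mu_r),\\
Y_r&=(\tau,\ \gamma_{tr},\ \gamma_{t-1,r},\ s_r,\ \rho_r,\ \text{colour of }u_{tr}),\\
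Y_r'&=(\tau,\ \gamma_{tr},\ \gamma_{t-1,r},\ s_r,\ \rho_r,\ \text{colour of }u_{t-1,r}).
\end{aligned}$$
Note that no register depends on both $s_r$ and $\mu_r$. By (M4), the blocks and registers fit into
$$A(C)=(C^2+C)n+6k(C^2+C)^2+24kC(2n+1)$$
attributes. Inactive blocks and any spare attributes are zero. Let $V$ be the set of all these transactions.

**Step 5: $V$ is $k$-facial.** We encode logical conditions by faces, a familiar technique for correlation polytopes (see Aboulker et al., 2019). There are four stages.

1. Require that spare attributes are zero and that each register has exactly one attribute on. These are linear equations, and their squares have degree $2\le k$.

2. Require that each pair among $X_r,Y_r,Y_r'$, and each of the tuples $(X_1,\dots,X_k)$ and $(Y_1,\dots,Y_k)$, is in a joint state that occurs in $V$. Each forbidden joint state is excluded by a monomial of degree at most $k$. The two tuples now come from moves of the same type, and the fields shared by $X_r,Y_r,Y_r'$, including the colours, agree. By (M3), the registers are those of some $\omega(t,s,\rho,\mu)$.

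3. The indicator that block $u$ is active is now a linear function $\alpha_u$, namely the sum of the attributes of the $X_r$ whose states make $u$ active. Require that the non-negative quadratics $y_{ux}(1-\alpha_u)$ vanish. Inactive blocks are then zero.

4. Fix a colour and a position $x$. The bit to be written at $x$ in the active block of that colour, or zero if there is no such block, is a sum of attributes of the $Y_r$ and $Y_r'$. Require that it equals the sum of $y_{ux}$ over all blocks $u$ of that colour. This is a linear equation.

At most one block of each colour is active, so the last stage fixes the active blocks. The remaining set is exactly $V$.

**Step 6: the polynomial.** Let $\xi_{u,j}$ be the coefficient of $h_j$ in the vector $2y_u-\alpha_u\mathbf 1$. This is a linear function of the attributes. On $V$, the vector $2y_u-\alpha_u\mathbf 1$ is the vector written in $u$, or zero if $u$ is inactive. Define
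$$P=\sum_{i=1}^Mw_i\prod_{r=1}^k\xi_{u_{ir},\gamma_{ir}} .$$

We evaluate $P$ at $\omega(t,s,\rho,\mu)$. If term $i$ is non-zero, then all squares of $U_i$ are active, so $U_i\subseteq U_{t-1}\cup U_t$. We claim that $U_i$ is $U_{t-1}$ or $U_t$.

For types 1 and 2 this is Eq. 4. For type 3, the active blocks of $U_t$ hold $\pm h_0$, while those of $U_{t-1}$ hold $\pm f_{n-1}$, which has no $h_0$ component. The entries of $\gamma_i$ are all zero or all non-zero, so $U_i$ cannot meet both $U_t$ and $U_{t-1}$. This proves the claim.

Consequently $P=0$ unless $\mu=\mathbf 1$, and for $\mu=\mathbf 1$,
$$P(\omega(t,s,\rho,\mathbf 1))=\Big(\prod_rs_r\Big)\Big(w_t-\sum_ia_{ti}w_i\Big)=\begin{cases}\prod_rs_r&t=1,\\0&t\ge2.\end{cases} \tag{6}$$
In particular, $|P|\le1$ on $V$.

**Step 7: the function $g$.** Let $\delta_\omega$ be the unit mass at $\omega$, and set
$$g_t=2^{1-k}\sum_{s,\rho,\mu}\Big(\prod_rs_r\mu_r\Big)\delta_{\omega(t,s,\rho,\mu)},\qquad G_t=g_t+\sum_{i<t}a_{ti}G_i .$$
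By Eq. 6, $\langle g_1,P\rangle=2^k$ and $\langle g_t,P\rangle=0$ for $t\ge2$. Hence $\langle G_M,P\rangle=2^kw_M$.

To bound $\|G_M\|_{(k)}$, take a formal variable $z_i$ for each attribute and define
$$\Phi(g)=\sum_{0\le|B|\le k}\langle g,S_B\rangle\prod_{i\in B}z_i,\qquad\lambda(u,v)=\sum_xv_x\,(z_{ux}-z_{\bar ux}).$$

Fix $t$ and $\rho$. Let group $r$ consist of the registers $X_r,Y_r,Y_r'$ and the blocks $u_{tr}$, $u_{t-1,r}$, $\bar u_{tr}$, $\bar u_{t-1,r}$. The $k$ groups are disjoint. The attributes in group $r$ depend only on $(s_r,\mu_r)$, and all other attributes are zero. The sum of $S_B\prod_rs_r\mu_r$ over $s$ and $\mu$ therefore factorises over $r$. It vanishes unless $B$ meets every group, and then $B$ has exactly one attribute in each.

The factor contributed by an attribute $i$ of group $r$ is $\sum_{s_r,\mu_r}s_r\mu_r\omega_i$. For a register attribute it is zero, because the attribute is independent of $s_r$ or of $\mu_r$. A vector $s_rv$ that is written in $u$ or in $\bar u$ according to $\mu_r$ contributes the coefficients of $\lambda(u,v)$. This also holds when $u$ is a bin, in which case $\lambda(u,v)=0$. Thus
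$$\Phi(g_t)=2^{1-k}\sum_\rho\prod_r\Big(\lambda(u_{tr},h_{\gamma_{tr}})+\rho_r\,\lambda(u_{t-1,r},f_{\gamma_{t-1,r}})\Big).$$

Over the $2^{k-1}$ admissible $\rho$, the mean of $\prod_{r\in I}\rho_r$ is $1$ for $I=\emptyset$, is $-1$ for $I=\{1,\dots,k\}$, and is $0$ otherwise. Put $E_t=\prod_r\lambda(u_{tr},h_{\gamma_{tr}})$. Expanding each $f_j$ in the basis of Step 1 gives
$$\Phi(g_t)=E_t-\sum_{i<t}a_{ti}E_i .$$
By induction, $\Phi(G_t)=E_t$.

The polynomial $E_M$ is homogeneous of degree $k$, with coefficients in $\{0,\pm1\}$. So $G_M$ sums to zero, and Eq. 1 gives $0<\|G_M\|_{(k)}\le2^k\sqrt N$. Hence $(V,P,G_M)$ is a facial witness with value at least $w_M/\sqrt N$.

**Step 8: the parameters.** Let $\Gamma=k^4\log K=K^{o(1)}$, and choose $m$ with $\Gamma^2\le K/2^m<2\Gamma^2$. Then $m=(1-o(1))\log K$. For $\Gamma/2\le C\le2\Gamma$ we have
$$A(C)=C^22^m\big(1+O(k/\Gamma)\big).$$
Let $C$ be the largest integer with $A(C)\le K$. For large $K$, both $C$ and $C+1$ lie in the above range. Hence $C\ge2k^4$ and $C^22^m=K(1+O(k/\Gamma))$.

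Since $k^2/\Gamma$, $k^4/C$ and $k^2/K$ all tend to zero, Eq. 3 gives
$$L\,2^{mk}\ge(1-o(1))K^k/k!=(1-o(1))N .$$
Also $km=(1+o(1))\log N$. By Eq. 5, $\log w_M\ge(1/2-o(1))N\log N$. ∎

### A.4 Proof of Lemma 7

The argument exchanges the roles of $P$ and $g$. It was suggested by the fact that a subspace and its orthogonal complement have the same circuit imbalance (see Dadush et al., 2020).

Let $(V,P,g)$ be the given witness on $\{0,1\}^k$, scaled so that $\|g\|_{(j)}=1$. Write $g=g_0+g_1$, where $g_0$ is the orthogonal projection of $g$ on the polynomials of degree at most $j$. Then $\|g_0\|_2=2^{-k/2}$, so $\|g_0\|_1\le1$.

Write $\omega=(x,y)$ with $x\in\{0,1\}^k$ and $y\in\{0,1\}^{j+1}$, and let $\pi=\chi_{\{1,\dots,K\}}$. Multiplication by $\pi$ takes $\chi_B$ to the function of the complementary itemset. Define
$$V^*=\{(x,y)\mid x\notin V\},\qquad P^*=\pi\,g_1(x),\qquad g^*=\pi\,P(x)\,\mathbf 1[x\notin V].$$

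The indicator of $x\in V$ has degree at most $k$, so $V^*$ is $k$-facial. The function $g_1$ involves only $\chi_B$ with $|B|>j$, so $P^*$ has degree at most $K-j-1=k$. Outside $V$ we have $g_1=-g_0$, so $|P^*|\le1$ on $V^*$. Summing over $y$ shows that $g^*$ sums to zero.

The function $\pi P(x)$ involves only $\chi_B$ with $|B|\ge K-j>k$. By Parseval's identity,
$$\|g^*\|_{(k)}=\big\|\pi\,P(x)\,\mathbf 1[x\in V]\big\|_{(k)}\le2^K .$$
Finally, $\sum_xP(x)g_1(x)=0$, and therefore
$$|\langle g^*,P^*\rangle|=2^{j+1}\Big|\sum_{x\in V}P(x)\big(g(x)-g_0(x)\big)\Big|\ge\Lambda-1 .\qquad∎$$

### A.5 Proof of Lemma 8

Put $b=K-6\ell-1$, $e=k-3\ell-1$ and $d=e+\ell$. Split the attributes into main attributes $1,\dots,b$, a set of $2\ell$ tag attributes, two sets $H$ and $H'$ of size $\ell$, and $2\ell+1$ padding attributes. We ignore the padding at first. Juxtaposition of sets denotes union.

List the $e$-subsets of the main attributes as $B_1,\dots,B_J$, so that consecutive sets differ by exchanging one element. The revolving door order has this property (Nijenhuis and Wilf, 1978). Let $\sigma_t<K^2$ be the sum of the elements of $B_t$, and put $B_0=\emptyset$ and $\sigma_0=\sigma_{J+1}=0$. As in Graham and Sloane (1980), we use the fact that different $e$-subsets of an $(e+1)$-set have different sums.

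Since $\binom{2\ell}\ell\ge K^4$, we can encode pairs of sums injectively by $\ell$-sets of tag attributes. Let $W_t$ encode $(\sigma_t,\sigma_{t+1})$. Then $W_{t-1}\ne W_t$.

For each $t=1,\dots,J$ we define four itemsets of size $d$, called *cells*. Each has a weight and an attached transaction.

| Cell | Weight | Transaction | Other cells in the transaction |
|---|---|---|---|
| $B_tW_{t-1}$ | $(-2)^{t-1}$ | $B_{t-1}B_tW_{t-1}$ | $B_{t-1}W_{t-1}$ (none if $t=1$) |
| $B_tH$ | $-(-2)^{t-1}$ | $B_tW_{t-1}H$ | $B_tW_{t-1}$ |
| $B_tH'$ | $-(-2)^{t-1}$ | $B_tW_{t-1}H'$ | $B_tW_{t-1}$ |
| $B_tW_t$ | $2(-2)^{t-1}$ | $B_tHH'W_t$ | $B_tH$ and $B_tH'$ |

The last column needs justification only in the first row, for $t\ge2$. A cell $B_iW_{t-1}$ has $\sigma_i\in\{\sigma_{t-1},\sigma_t\}$. If also $B_i\subseteq B_{t-1}B_t$, then $i\in\{t-1,t\}$.

Let $V'$ consist of these transactions and of all sets of size at most $d$ that are not cells. Let $P'$ be the weighted sum of the conjunction functions of the cells. By the table, $P'$ equals $1$ at $B_1W_0$ and vanishes elsewhere on $V'$. At the last cell $Z=B_JW_J$ we have $|P'(Z)|=2^J$.

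Order the sets of size at most $d$ by taking first the non-cells by size, and then the cells in the order listed. Attach each non-cell to itself. The point of $V'$ attached to a set contains that set, and otherwise only earlier sets. So the matrix that evaluates the monomials of degree at most $d$ on $V'$ is unitriangular. Hence there is a function $g'$ supported on $V'$ with $\langle g',Q\rangle=Q(Z)$ for all $Q$ of degree at most $d$.

The set $V'$ is $k$-facial. Its members have at most $e+3\ell=k-1$ items, and the sum of all monomials of degree $k$ vanishes exactly on the transactions with at most $k-1$ items. On these transactions every function agrees with a polynomial of degree at most $k-1$, by Möbius inversion. This applies to the indicator of the complement of $V'$.

Now let $y$ denote the padding attributes and let $\pi(y)=(-1)^{\sum_iy_i}$. Set
$$V=V'\times\{0,1\}^{2\ell+1},\qquad P=P'\,\pi(y),\qquad g=2^{-2\ell-1}g'\,\pi(y).$$
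Then $V$ is $k$-facial, $P$ has degree at most $d+2\ell+1=k$, and $|P|\le1$ on $V$. The function $g$ sums to zero, and $|\langle g,P\rangle|=2^J$.

For $|B|\le k$ we have $\langle g,\chi_B\rangle=0$ unless $B$ contains all padding attributes. In that case the rest of $B$ has at most $d$ items, so $\langle g,\chi_B\rangle=\pm1$. Hence $0<\|g\|_{(k)}\le2^{K/2}$. ∎

### A.6 Proof of Theorem 4

Since $\log N\le K<R$, Theorem 2 gives both upper bounds. For the lower bounds we may pass to subsequences and treat each range of $k$ separately, applying Lemma 5 in each.

*Small $k$.* If $k=K^{o(1)}$, then $R=N+1$, and Lemma 6 gives (b).

*Large $k$.* Let $j=K-k-1=K^{o(1)}$. Then
$$R=\sum_{i\le j}\binom Ki=(1+o(1))\sum_{i\le j}\binom ki .$$
As $K=o(R\log R)$, by Lemma 7 it suffices to find a witness of degree $j$ on $k$ attributes with value at least $R^{(1/2-o(1))R}$. For $j\ge2$ this is Lemma 6.

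For $j=1$ we use the theorem of Alon and Vũ (1997): there is an invertible $k\times k$ 0/1 matrix $A$ with $|(A^{-1})_{il}|\ge k^{(1/2-o(1))k}$ for some $i$ and $l$. Let $V$ consist of the rows of $A$ and the zero vector. Let $P(x)=(x^TA^{-1})_l$, which is $0$ or $1$ on $V$. Let $g$ equal $(A^{-1})_{ir}$ at row $r$, and choose $g(0)$ so that $g$ sums to zero. Then $\sum_xg(x)x$ is the $i$th unit vector. Hence $\|g\|_{(1)}=2$ and $\langle g,P\rangle=(A^{-1})_{il}$. This completes the proof of (b).

*Intermediate $k$.* Part (b) implies (a) when $\min(k,K-k)\le\log^3K$. Otherwise
$$R\ge\min\left(\tbinom Kk,\tbinom K{k+1}\right)\ge2^{\min(k,K-k)-1},$$
so $K^{O(\log K)}=R^{o(1)}$. We also have $R\le(K+1)\binom Kk$. Therefore the quantity $J$ of Lemma 8 satisfies
$$J\ge K^{-6\ell-1}\binom Kk\ge R^{1-o(1)},$$
and $\log\kappa(\mathcal F_k)\ge J-K/2-1\ge R^{1-o(1)}$. ∎

### A.7 Proof of Corollary 9

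Let $\Delta$ be the largest absolute value of a coefficient. In either coordinate system the vertices are 0/1 vectors. Up to signs and a common divisor, the coefficients of a facet are $N\times N$ minors of a 0/1 matrix. Hence $\Delta\le N^{N/2}$.

Conversely, each facet is the zero set of an $\mathcal F_k$-polynomial with integer values in $[0,(N+1)\Delta]$. The last paragraph of the proof of Theorem 2 then gives $\kappa(\mathcal F_k)\le\frac12N(N+1)\Delta$. The claim follows from Theorem 4(b). ∎
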